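\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\wass}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title[Convergence without a Jacobian bound]{Stochastic Inverse Problem: Convergence of the Wasserstein Gradient Flow without a Jacobian Bound}
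\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A stochastic inverse problem asks for a parameter law whose push-forward matches a given data law. A natural solver is the Wasserstein gradient flow of an $f$-divergence between the two. Its known convergence theory concerns only the push-forward, presupposes a regular solution, and requires a linear forward map or a uniformly nondegenerate Jacobian. We construct the flow by minimizing movements and prove that it has finite $\wass_1$-length for every continuous subanalytic forward map on a compact domain. The bound depends neither on the initial law nor on the divergence. The parameter law therefore always converges, and the limiting data law is a multiple of the conditional distribution on each of finitely many chambers of the range. If there is one chamber, the KL flow converges exponentially. For analytic maps on closed connected manifolds whose range has full dimension, uniform exponential convergence holds exactly when the critical values do not disconnect the range.
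\end{abstract}

\maketitle

\section{Introduction}
A deterministic inverse problem $\calG(u)=y$ is often solved by running the gradient flow of $|\calG(u)-y|^2$. Two classical results describe the outcome. If
\begin{equation}\label{eq:jac}
D\calG(u)D\calG(u)^\top\succeq\sigma_0^2\,\mathsf I_n\,,\qquad \sigma_0>0\,,
\end{equation}
holds everywhere, the residual decays exponentially. If $\calG$ is real analytic, no such bound is needed for convergence: by a theorem of \L ojasiewicz~\cite{Loj}, bounded trajectories have finite length. Kurdyka~\cite{Kur} made the length bound uniform on bounded sets.

In a stochastic inverse problem the unknown is a law $\rho_u$, the datum is a law $\rho_y^\delta=q\,\rd y$, and one wants $\calG\#\rho_u$ to match $\rho_y^\delta$. Let $\nu$ be the conditional distribution of $\rho_y^\delta$ on the range of $\calG$, understood as a normalized slice if the range is lower dimensional. The corresponding solver~\cite{LWY24,LOWY} is the Wasserstein gradient flow
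\begin{equation}\label{eq:pde}
\partial_t\rho_u=\nabla_u\cdot\big(\rho_u\nabla_u f'(h\circ\calG)\big)\,,\qquad h=\frac{\rd(\calG\#\rho_u)}{\rd\nu}\,,
\end{equation}
of the energy $E(\rho_u)=D_f(\calG\#\rho_u\|\nu)=\int f(h)\,\rd\nu$.

Li, Oprea, Wang and Yang~\cite{LOWY} lifted the first of the two classical results. They identify $\nu$ as the optimal data law for linear maps (their Theorem~8). For strongly log-concave $q$, they prove that $\KL(\calG\#\rho_u(t)\|\nu)$ decays exponentially when $\calG$ is linear or satisfies~\eqref{eq:jac} (their Theorem~9 and Corollary~1). A regular global solution is assumed, and the estimate is about the push-forward only. Later work describes the minimizers for nonlinear maps~\cite{LWY25,LOWY25} and under marginal constraints~\cite{BK}. To our knowledge, convergence of the flow has not been established for nonlinear maps with critical points.

Our goal is to lift the second classical result. We divide the task into three problems.
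\begin{itemize}
\item \textbf{Problem I: Direct Inversion.} How does the solution set $\calG^{-1}(y)$ move with $y$ when~\eqref{eq:jac} fails?
\item \textbf{Problem II: Variational Formulation.} How can the flow be constructed, and its dissipation measured, without assuming regularity?
\item \textbf{Problem III: Gradient Flow.} Does $\rho_u(t)$ itself converge, to what, and how fast?
\end{itemize}

We obtain the following answers.
\begin{itemize}
\item[1.] Let $\calG$ be continuous and subanalytic on a compact set, for instance analytic or piecewise polynomial on a box. The problem may be over- or under-determined, and the critical set is arbitrary. Then \emph{every flow has finite $\wass_1$-length and converges in parameter space} (Theorem~\ref{thm:length}). The limiting data law is a constant multiple of $\nu$ on each of finitely many \emph{chambers} of the range.
\item[2.] With a single chamber, the KL flow converges exponentially, both in data space and in parameter space. On $\bbR^m$, the estimates of~\cite{LOWY} hold with the same rates, with no regularity assumption on the flow, and with convergence of $\rho_u(t)$. For analytic surjections whose regular values form a connected set, \eqref{eq:jac} is needed only near infinity (Theorem~\ref{thm:exp}).
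\item[3.] For analytic maps on closed connected manifolds with full-dimensional range, connectedness of the set of regular values is \emph{necessary and sufficient} for uniform exponential convergence (Theorem~\ref{thm:iff}).
\end{itemize}

Convergence of gradient flows of measures is usually deduced from a \L ojasiewicz-type inequality for the energy~\cite{BB,HM,DMP,CJS}. We follow that route for Theorem~\ref{thm:exp}, where the work lies in proving the inequality. Theorem~\ref{thm:length} uses no such inequality. Its Lyapunov functional is built from the decreasing rearrangement of $h$, and the level-set computation is borrowed from symmetrization theory~\cite{Tal,Ban}. On the geometric side we adapt the talweg argument~\cite{Kur,DD} to families of sets with several parameters. Poincar\'e and Sobolev inequalities on subanalytic sets are known for the Euclidean gradient~\cite{VV,Val}. We need them for a more degenerate gradient, in which the distance between two data points is the distance between their solution sets.

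Sections~\ref{sec:I}, \ref{sec:II} and~\ref{sec:III} treat the three problems in turn. In all of them, $\calD\subset\bbR^m$ is closed, $\calG:\calD\to\bbR^n$ is continuous, $\calR=\calG(\calD)$, and $\nu\in\calP(\calR)$. We abbreviate $\rho_u$ to $\rho$ and write $\|\cdot\|_p$ for the norm of $L^p(\nu)$. The function $f\in C([0,\infty))\cap C^2((0,\infty))$ satisfies $f''>0$, $f(1)=0$ and $f(x)/x\to\infty$ as $x\to\infty$. We put
\[
a(x)=xf''(x)\,,
\]
so that $a\equiv1$ for the KL divergence. We set $E(\rho)=\infty$ unless $\calG\#\rho\ll\nu$. The main hypothesis is the following, where $\calH^r$ is Hausdorff measure.
\begin{itemize}
\item[(H)] $\calD$ is compact, the graph of $\calG$ is subanalytic, $r=\dim\calR\ge1$, and $\nu$ is proportional to $q\,\calH^r|_\calR$, where $q$ lies between two positive constants on $\calR$.
\end{itemize}

\section{Problem I: direct inversion, charts and chambers}\label{sec:I}
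We first describe how the solution sets depend on the data, and then turn this description into a Sobolev inequality on $\calR$.

\subsection{Lipschitz charts for the solution sets}
Let $d_H(y,z)\in[0,\infty]$ be the Hausdorff distance between $\calG^{-1}(y)$ and $\calG^{-1}(z)$. It can be bounded from infinitesimal information.

\begin{lemma}\label{lem:lift}
Let $(y_t)_{t\in[0,1]}$ be a continuous curve in $\bbR^n$. Suppose that
\[
\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\dist\big(u,\calG^{-1}(y_{t+\varepsilon})\big)\le K\qquad\text{for all }t<1,\ u\in\calG^{-1}(y_t)\,.
\]
Then $\dist(u_0,\calG^{-1}(y_1))\le K$ for every $u_0\in\calG^{-1}(y_0)$.
\end{lemma}
\begin{proof}
Let $K'>K$. The set of $t$ with $\dist(u_0,\calG^{-1}(y_t))\le K't$ is closed and contains $0$. If its largest element $t$ were less than $1$, the hypothesis at a point of $\calG^{-1}(y_t)$ nearest to $u_0$ would produce a larger one.
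\end{proof}

A \emph{chart} is a Borel map $\chi:Q\to\calR$, where $Q$ is a bounded open convex subset of some Euclidean space, such that $\chi\#\Leb\le C\nu$ for some $C$ and
\[
d_H(\chi(x),\chi(x'))\le|x-x'|\qquad\text{for all $x,x'$ outside a null set.}
\]
Charts need not be injective, and the dimension of $Q$ is arbitrary.

\begin{proposition}\label{prop:atlas}
Assume \textup{(H)}. There are finitely many charts $\chi_j:Q_j\to\calR$ whose images $\calR_j$ cover $\calR$ up to a $\nu$-null set and satisfy
$C^{-1}\nu|_{\calR_j}\le\chi_j\#\Leb\le C\nu|_{\calR_j}$.
\end{proposition}

Bounded subanalytic sets are definable in the o-minimal structure $\bbR_{\rm an}$. We use definable choice, analytic cell decomposition and uniform finiteness in this structure~\cite{DM}. By uniform finiteness and the Cauchy--Crofton formula, $\calH^r$ is bounded on every uniformly bounded definable family of sets of dimension at most $r$. We also use three theorems of Hironaka. A \emph{quadrant} is a subset of $\bbR^r$ obtained by prescribing the sign ($+$, $-$ or $0$) of each coordinate.
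\begin{itemize}
\item[(U)] A compact subanalytic set of dimension $r$ is the image of a compact analytic manifold of dimension $r$ under an analytic map \cite[Theorem~0.1]{BM}.
\item[(R)] Let $B$ be a subanalytic subset of a compact analytic manifold $N$ of pure dimension $r$. There are finitely many analytic maps $\phi_i:\bbR^r\to N$ and compact sets $K_i$ such that the sets $\phi_i(K_i)$ cover $N$ and each $\phi_i^{-1}(B)$ is a union of quadrants \cite[Theorem~0.2]{BM}.
\item[(N)] Let $H\not\equiv0$ be analytic on $\bbR^r$. Every compact set is covered by finitely many images $\phi([-1,1]^r)$, where $\phi$ is analytic near the cube and each of $H\circ\phi$ and $\det D\phi$ is a monomial times a nowhere vanishing analytic function \cite[Theorem~2.3]{Wat}.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:atlas}]
\emph{Step 1: finitely many sections control all lifts.}
Partition $\calD$ into finitely many definable $C^1$ manifolds, called strata, on which $\calG$ is $C^1$ of constant rank. Choose a closed definable set $Z\subset\calR$ with $\dim Z<r$ that contains the images of the strata of rank less than $r$, and such that $M=\calR\setminus Z$ is a $C^1$ manifold of dimension $r$. We will enlarge $Z$ finitely many times, keeping these properties.

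If $y\in M$ and $u\in\calG^{-1}(y)$, the restriction of $\calG$ to the stratum of $u$ is a submersion into $M$ near $u$. For $\xi\in T_yM$, let $\Lambda_u\xi$ be the shortest tangent vector of that stratum which is mapped to $\xi$. Let $s$ be a definable section of $\calG$ over an open subset of $M$. Off a set of dimension less than $r$, it is $C^1$ and stays locally in one stratum. At such points
\begin{equation}\label{eq:section}
|\Lambda_{s(y)}\xi|\le|Ds(y)\xi|\,.
\end{equation}

We claim that $\sup_{u\in\calG^{-1}(y)}\|\Lambda_u\|<\infty$ off a set of dimension less than $r$. Otherwise the supremum is infinite on a nonempty open definable set $V\subset M$. Definable choice then gives a definable family of sections $(s_\lambda)_{\lambda>0}$ over $V$ with $\|\Lambda_{s_\lambda(y)}\|\ge\lambda$. By~\eqref{eq:section}, the graph of $s_\lambda$ has $\calH^r$-measure at least $\lambda\calH^r(V)$. This contradicts the uniform bound on $\calH^r$. We add the closure of the exceptional set to $Z$.

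For $y\in M$, the set $\{\Lambda_u^\top e:u\in\calG^{-1}(y),\ |e|\le1\}$ is now bounded and spans $T_yM$. Choose definably $r$ of its elements $l_i=\Lambda_{s_i(y)}^\top e_i$ whose determinant has absolute value at least half the supremum over all such choices. By Cramer's rule, every element of the set equals $\sum_i c_il_i$ with $|c_i|\le2$. Enlarge $Z$ so that the sections $s_i$ are $C^1$ and satisfy~\eqref{eq:section} on $M$. With $\sigma(y)=(y,s_1(y),\dots,s_r(y))$, we obtain
\begin{equation}\label{eq:talweg}
|\Lambda_u\xi|\le2\sum_i|l_i\cdot\xi|\le2r\,|D\sigma(y)\xi|\qquad\text{for all }y\in M,\ u\in\calG^{-1}(y),\ \xi\in T_yM\,.
\end{equation}

\emph{Step 2: parametrization by cubes.}
The closure $\Gamma$ of $\sigma(M)$ is compact, subanalytic and of dimension $r$. Apply (U) to $\Gamma$, discard the components of dimension less than $r$, and apply (R) to the set of points lying over $Z$. This gives finitely many analytic maps $\psi:\bbR^r\to\Gamma$, each with a first component $\chi:\bbR^r\to\calR$ and a compact set $K$. The sets $\chi(K)$ cover $\calR$ up to a null set, and each $\chi^{-1}(Z)$ is a union of quadrants.

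Put $J\chi=\det(D\chi^\top D\chi)^{1/2}$. If $J\chi\equiv0$, the image of $\chi$ is null and we discard it. Otherwise $J\chi>0$ almost everywhere, and the area formula shows that $\chi^{-1}(Z)$ is Lebesgue null. Hence $\chi^{-1}(Z)\subset\{x_1\cdots x_r=0\}$. Apply (N) to $H=x_1\cdots x_r(J\chi)^2$, compose, and cut each cube into orthants. An analytic factor of a monomial times a nonvanishing function is again of that form. We thus obtain finitely many analytic maps into $\Gamma$, defined near $[0,1]^r$ and again denoted by $\psi=(\chi,\dots)$, such that
\[
\chi((0,1)^r)\subset M\,,\qquad C^{-1}x^\alpha\le J\chi(x)\le Cx^\alpha\quad\text{for some }\alpha\in\{0,1,2,\dots\}^r\,,
\]
and the sets $\chi((0,1)^r)$ cover $\calR$ up to a null set.

\emph{Step 3: the charts.}
Since $\sigma$ is continuous on $M$, we have $\psi=\sigma\circ\chi$ on $(0,1)^r$. Since $D\psi$ is bounded, \eqref{eq:talweg} gives a constant $L$ with
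\begin{equation}\label{eq:liftbound}
\|\Lambda_uD\chi(x)\|\le L\qquad\text{for all }x\in(0,1)^r,\ u\in\calG^{-1}(\chi(x))\,.
\end{equation}
By the implicit function theorem, a $C^1$ curve in $M$ through $\calG(u)$ with velocity $\xi$ lifts locally to a curve through $u$ with velocity $\Lambda_u\xi$. Applying Lemma~\ref{lem:lift} to the image of a segment, in both directions, we get $d_H(\chi(x),\chi(x'))\le L|x-x'|$.

On $(0,1)^r$ the map $\chi$ is a definable immersion, so its fibers are finite and of bounded cardinality. By the area formula, $\chi\#(x^\alpha\rd x)$ is comparable to the restriction of $\nu$ to the image. Let $Q$ be the product over $i$ of the sets $\{z_i\in(0,\infty)^{\alpha_i+1}:|z_i|<1\}$. The map $z\mapsto(|z_1|,\dots,|z_r|)$ is $1$-Lipschitz from $Q$ onto $(0,1)^r$, and it pushes Lebesgue measure to a multiple of $x^\alpha\rd x$. Composing $\chi$ with it and dilating $Q$ gives the required chart.
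\end{proof}

\subsection{Chambers and a Sobolev inequality}
Assume (H). Call $\calR_j$ and $\calR_k$ \emph{linked} if $\chi^{-1}(\calR_j)$ and $\chi^{-1}(\calR_k)$ both have positive measure for some chart $\chi$. The \emph{chambers} $\calC_1,\dots,\calC_K$ are the unions of the $\calR_j$ over the classes of the equivalence relation generated by linking. They partition $\calR$ up to null sets. They are exactly the minimal non-null sets $A$ such that $\one_A\circ\chi$ is a.e.\ constant for every chart, so they do not depend on the choices in Proposition~\ref{prop:atlas}. Let $\calK$ be the finite-dimensional space of functions that are constant on each chamber.

\begin{remark}\label{rem:regular}
Suppose that near a point of $\calR$ the range is a $C^1$ manifold of dimension $r$ and $d_H(y,z)\le C|y-z|$. Then small coordinate balls there are images of charts. Hence a connected open set of such points lies in one chamber. In particular, each of the following maps has a single chamber.
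\begin{itemize}
\item The map $z\mapsto z^k$ on the closed unit disc, and the map $u\mapsto|u|^2$ on the closed unit ball.
\item An analytic map on a closed manifold, with $r=n$, whose regular values in $\calR$ form a connected set. The local Lipschitz bound follows from Lemma~\ref{lem:lift}.
\end{itemize}
There is also a single chamber if $\calG$ is analytic near a box $\calD$, the fiber through almost every point is a singleton, and the interior points where $D\calG$ is injective form a connected set. Indeed, $\calG$ itself is a chart near each such point. This covers over-determined problems with curved, self-intersecting ranges.
\end{remark}

The next definition does not require (H). It is modeled on weak upper gradients in metric measure spaces~\cite{AGS14}. A nonnegative $w\in L^2(\nu)$ is an \emph{upper gradient} of $g\in L^\infty(\nu)$ if, for every chart,
\[
g\circ\chi\in W^{1,2}(Q)\qquad\text{and}\qquad|\nabla(g\circ\chi)|\le w\circ\chi\quad\text{a.e.}
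\]

\begin{lemma}\label{lem:sob}
Assume \textup{(H)}. There are $p>1$ and $C_S>0$ such that, whenever $w$ is an upper gradient of $g$, some $\bar g\in\calK$ satisfies
\[
\|g-\bar g\|_p\le C_S\|w\|_1\,,\qquad\|g-\bar g\|_{2p}\le C_S\|w\|_2\,.
\]
Moreover, a family of such $g$ with $\|g\|_\infty+\|w\|_1$ bounded is precompact in $L^1(\nu)$.
\end{lemma}
\begin{proof}
Let $N\ge2$ bound the dimensions of the $Q_j$, put $p=N/(N-1)$, and let $c_j$ be the mean of $g\circ\chi_j$. The Sobolev--Poincar\'e inequalities on the convex set $Q_j$ give both estimates on $\calR_j$, with $c_j$ in place of $\bar g$. For each linked pair $\calR_j,\calR_k$ fix a linking chart $\chi:Q\to\calR$, and let $c$ be the mean of $g\circ\chi$. Then
\[
|c-c_j|\,\Leb(\chi^{-1}(\calR_j))\le\int_Q|g\circ\chi-c|\,\rd x+C\int_{\calR_j}|g-c_j|\,\rd\nu\le C'\|w\|_1\,,
\]
and the same holds for $k$. So the $c_j$ belonging to one chamber differ by at most $C\|w\|_1\le C\|w\|_2$. Let $\bar g$ equal any one of them on that chamber. Precompactness follows from Rellich's theorem on each $Q_j$.
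\end{proof}

\section{Problem II: variational formulation of the flow}\label{sec:II}
Hypothesis (H) is not needed in this section. We define the flow through the scheme of Jordan, Kinderlehrer and Otto~\cite{JKO}, and then extract pointwise information from a single step.

\subsection{Existence of the flow}
Let $\rho_0\in\calP_2(\calD)$ have energy $E_0<\infty$. For $\tau>0$ choose recursively
\begin{equation}\label{eq:jko}
\rho_k\in\argmin_{\rho\in\calP_2(\calD)}\ E(\rho)+\frac1{2\tau}\wass_2^2(\rho,\rho_{k-1})\,,
\end{equation}
and set $\rho^\tau(t)=\rho_{\lceil t/\tau\rceil}$. Minimizers exist because $E\ge0$ and $\wass_2$ are lower semicontinuous under weak convergence, and closed $\wass_2$-balls are weakly compact. Comparison with $\rho_{k-1}$ gives
\begin{equation}\label{eq:apriori}
\sum_k\frac{\wass_2^2(\rho_k,\rho_{k-1})}\tau\le2E_0\,,\qquad\wass_2^2(\rho^\tau(s),\rho^\tau(t))\le2E_0(|t-s|+\tau)\,.
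\end{equation}
By the Arzel\`a--Ascoli argument of \cite[Proposition~2.2.3]{AGS}, there is a sequence $\tau\to0$ along which $\rho^\tau(t)$ converges weakly for every $t\ge0$. A \emph{gradient flow} is any such limit $\rho(t)$, that is, a generalized minimizing movement in the sense of~\cite{AGS}. In particular, a global gradient flow starts from every law in $\calP_2(\calD)$ of finite energy.

\begin{remark}
For a linear map, \eqref{eq:jko} leaves the null-space component unchanged and is the usual scheme for a Fokker--Planck equation on the row space. Thus $\calG\#\rho(t)$ is the curve studied in \cite[Theorem~9]{LOWY}. For general $\calG$, which need not be differentiable, we do not prove that the flow is unique or that it solves~\eqref{eq:pde} in the sense of distributions. Our results hold for every limit of the scheme.
\end{remark}

\subsection{Optimality conditions}
Let $\calA$ be the class of $\Theta\in C^1([0,\infty))$ whose derivative has compact support in $(0,\infty)$. Consider one step of~\eqref{eq:jko}, from a law $\rho$ of finite energy to a minimizer $\rho'$. Let $(u,u')$ be an optimal coupling of $\rho$ and $\rho'$. Write $\calG\#\rho'=h\nu$ and $\varphi=f'(h)$, where $f'(0)=f'(0+)\in[-\infty,\infty)$. Define
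\[
V=\frac{|u-u'|}\tau\,,\qquad\omega(y)=\mathbb E[\,V\mid\calG(u')=y\,]\,,\qquad b=h\omega\,,
\]
with $\omega=0$ on $\{h=0\}$. Quotients by $h$ or $a(h)$ are always taken to be zero on $\{h=0\}$. By the definitions and Jensen's inequality,
\begin{equation}\label{eq:b}
\wass_1(\rho,\rho')\le\tau\|b\|_1\,,\qquad\|b\|_1^2\le\int\frac{b^2}h\,\rd\nu\le\frac{\wass_2^2(\rho,\rho')}{\tau^2}\,.
\end{equation}

\begin{lemma}\label{lem:step}
With this notation:
\begin{itemize}
\item[1)] $\varphi(\calG(u))\ge\varphi(\calG(u'))+\tau V^2/2$ almost surely;
\item[2)] for every $\Theta\in\calA$, the function $|\Theta'(h)|\,b/a(h)$ is an upper gradient of $\Theta(h)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u''$ be any random point of $\calD$, defined jointly with $(u,u')$, such that $\calG(u'')$ has a density $\tilde h$ with respect to $\nu$. We claim that almost surely
\begin{equation}\label{eq:reroute}
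\varphi(\calG(u'))+\frac{|u-u'|^2}{2\tau}\le\varphi(\calG(u''))+\frac{|u-u''|^2}{2\tau}\,.
\end{equation}
If not, the inequality fails on an event $A$ of positive probability on which $u$, $u'$, $u''$, $h(\calG(u'))^{\pm1}$, $h(\calG(u''))$ and $\tilde h(\calG(u''))$ are bounded. Send a fraction $\varepsilon$ of the mass of $A$ to $u''$ instead of $u'$. The data density becomes $h+\varepsilon(h_2-h_1)$, where $h_1$ and $h_2$ are the densities of $\calG(u')$ and $\calG(u'')$ on $A$. Both are bounded and vanish outside a set where $h$ is bounded. By convexity and monotone convergence, the right derivative of the energy at $\varepsilon=0$ is $\int\varphi\,(h_2-h_1)\,\rd\nu\in[-\infty,\infty)$. Adding the change in transport cost, we obtain the integral over $A$ of the right side of~\eqref{eq:reroute} minus the left side. This is negative, which contradicts minimality.

The choice $u''=u$ gives 1). For 2), let $z\sim\nu$ be independent of $(u,u')$, and let $u''$ be a measurably chosen point of $\calG^{-1}(z)$ nearest to $u'$. Then $|u-u''|\le\tau V+d_H(\calG(u'),z)$. Conditioning~\eqref{eq:reroute} on $y=\calG(u')$ and $z$ yields
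\[
\varphi(y)-\varphi(z)\le\omega(y)\,d_H(y,z)+\frac{d_H(y,z)^2}{2\tau}\qquad\text{for $(h\nu)\otimes\nu$-a.e. }(y,z)\,.
\]
Choose $0<\alpha<\beta$ with $\operatorname{supp}\Theta'\subset(\alpha,\beta)$. Given a chart $\chi$, put $g=f'(\min\{\max\{h,\alpha\},\beta\})\circ\chi$ and $\tilde\omega=(\omega\one_{\{h>\alpha\}})\circ\chi\in L^2(Q)$. Then
\[
g(x)-g(x')\le\tilde\omega(x)|x-x'|+\frac{|x-x'|^2}{2\tau}\qquad\text{for a.e. }(x,x')\,,
\]
which is a one-sided form of Haj\l asz's pointwise inequality~\cite{Haj}. Set $x'=x+e$ and integrate in $x$ against $0\le\zeta\in C_c^\infty(Q)$. The resulting inequality holds for almost every small $e$, and hence for all small $e$ by continuity. Letting $e\to0$ along opposite directions gives $|\int g\,\partial_e\zeta|\le|e|\int\zeta\tilde\omega$ for every $e$. Therefore $g\in W^{1,2}(Q)$ and $|\nabla g|\le\tilde\omega$. Since $\Theta(h)\circ\chi=\Theta\circ(f')^{-1}(g)$ and $\omega/f''(h)=b/a(h)$, the chain rule proves 2).
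\end{proof}

\section{Problem III: gradient flow}\label{sec:III}
We now combine the two previous sections, first to prove convergence and then to decide when it is exponential.

\subsection{Finite length and characterization of the equilibrium}

\begin{theorem}\label{thm:length}
Assume \textup{(H)}. There is a constant $L_*<\infty$, depending only on $\calG$ and $\nu$, such that the following holds for every $f$ and every gradient flow $\rho(t)$ with finite initial energy.
\begin{itemize}
\item[1)] For all times $0\le t_0<t_1<\cdots$,
\[
\sum_i\wass_1(\rho(t_i),\rho(t_{i+1}))\le L_*\,.
\]
\item[2)] As $t\to\infty$, the law $\rho(t)$ converges in $\wass_2$ to a law $\rho^\infty$, and $\calG\#\rho(t)$ converges in total variation to
\[
\calG\#\rho^\infty=\sum_{k=1}^Kc_k\,\nu|_{\calC_k}\,,\qquad c_k\ge0\,.
\]
In particular, $\calG\#\rho^\infty=\nu$ if there is a single chamber.
\end{itemize}
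\end{theorem}

We first pass the information in Lemma~\ref{lem:step} to the limit $\tau\to0$. Write $\calG\#\rho(t)=h_t\nu$. Densities with energy at most $E_0$ are uniformly integrable. Fix $\Theta_i\in\calA$ with $0\le\Theta_i(x)\le x$ and $\Theta_i(x)\to x$ locally uniformly on $[0,\infty)$. Then
\begin{equation}\label{eq:trunc}
\|\Theta_i(h)-h\|_1\to0\quad\text{uniformly over densities $h$ with energy at most }E_0\,.
\end{equation}

\begin{lemma}\label{lem:limit}
Assume \textup{(H)}. There are a function $b_t(y)\ge0$, vanishing a.e.\ on $\{h=0\}$, and a set $\calT\subset[0,\infty)$ of full measure, with the following properties.
\begin{itemize}
\item[(a)] $\wass_1(\rho(s),\rho(t))\le\int_s^t\|b_{t'}\|_1\,\rd t'<\infty$ for all $s<t$.
\item[(b)] For each $\Theta\in\calA$ and almost every $t$,
\[
\dist_{L^p}(\Theta(h_t),\calK)\le C_S\int|\Theta'(h_t)|\,\frac{b_t}{a(h_t)}\,\rd\nu\,.
\]
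\item[(c)] For each convex Lipschitz $\Phi\in C^2([0,\infty))$, each $s\in\calT$ and each $t>s$,
\[
\int\Phi(h_s)\,\rd\nu-\int\Phi(h_t)\,\rd\nu\ge\frac12\int_s^t\!\!\int\Phi''(h_{t'})\,\frac{b_{t'}^2}{a(h_{t'})}\,\rd\nu\,\rd t'\,.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $h^\tau_t$ and $b^\tau_t$ be the functions $h$ and $b$ of step $\lceil t/\tau\rceil$. By \eqref{eq:apriori} and~\eqref{eq:b},
\[
\int_0^\infty\|b_t^\tau\|_1^2\,\rd t\le2E_0\,,\qquad\iint_Ab^\tau\le\Big(2E_0\iint_Ah^\tau\Big)^{1/2}\quad\text{for }A\subset(0,\infty)\times\calR\,.
\]
For each $t$ we have $h_t^\tau\rightharpoonup h_t$ in $L^1(\nu)$. The second bound shows that $b^\tau$ is uniformly integrable on $(0,T)\times\calR$ for every $T$. Along a subsequence it converges weakly in $L^1$ on these sets, and the limit $b$ vanishes on $\{h=0\}$. Summing the first inequality in~\eqref{eq:b} gives (a).

Fix $M>0$. By Lemma~\ref{lem:sob}, Lemma~\ref{lem:step} and~\eqref{eq:trunc}, the densities $h^\tau_t$ with $\|b_t^\tau\|_1\le M$ lie in one compact subset of $L^1(\nu)$. Hence $\one_{\{\|b_t^\tau\|_1\le M\}}\|h_t^\tau-h_t\|_1\to0$ for every $t>0$. The times with $\|b_t^\tau\|_1>M$ have measure at most $2E_0/M^2$. It follows that $h^\tau\to h$ strongly in $L^1((0,T)\times\calR)$. Along a further subsequence, $h^\tau\to h$ almost everywhere, and $h_t^\tau\to h_t$ in $L^1(\nu)$ for $t$ in a set $\calT$ of full measure. Consequently,
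\begin{equation}\label{eq:product}
\vartheta(h^\tau)\,b^\tau\rightharpoonup\vartheta(h)\,b\quad\text{in }L^1((0,T)\times\calR)\qquad\text{for every }\vartheta\in C_c((0,\infty))\,.
\end{equation}
Inequality (b) holds for $(h^\tau,b^\tau)$ by Lemmas~\ref{lem:sob} and~\ref{lem:step}. After integration over an arbitrary bounded time interval, it passes to the limit by~\eqref{eq:product}.

For (c), assume first that $\Phi'\in\calA$. Let $\Xi=\Phi'\circ(f')^{-1}$, extended by a constant to the left. It is nondecreasing, and $\Xi'\in C_c(\bbR)$ satisfies $\Xi'(f'(x))=\Phi''(x)/f''(x)$. In step $k$ put $\hat V=\min\{V,\tau^{-1/4}\}$, and define $\hat b_k$ as $b$ was defined, with $\hat V$ in place of $V$. Convexity, Lemma~\ref{lem:step} and Jensen's inequality give
\begin{align*}
\int\big(\Phi(h_{k-1})-\Phi(h_k)\big)\,\rd\nu
&\ge\mathbb E\big[\Xi(\varphi(\calG(u)))-\Xi(\varphi(\calG(u')))\big]\\
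&\ge\frac\tau2\,\mathbb E\big[\hat V^2\big(\Xi'(\varphi(\calG(u')))-\varepsilon_\tau\big)\big]
\ge\frac\tau2\int\Phi''(h_k)\frac{\hat b_k^2}{a(h_k)}\,\rd\nu-\frac{\tau\varepsilon_\tau}2\,\mathbb EV^2\,.
\end{align*}
Here $h_k$ is the density of $\calG\#\rho_k$, and $\varepsilon_\tau\to0$ is the modulus of continuity of $\Xi'$ at $\sqrt\tau$. By~\eqref{eq:apriori} the errors sum to at most $\varepsilon_\tau E_0$. Since $V-\hat V\le\tau^{1/4}V^2$, we also have $\iint|b^\tau-\hat b^\tau|\le2E_0\tau^{1/4}$, so \eqref{eq:product} holds for $\hat b^\tau$. Now sum over the steps between $s$ and $t$, and use~\eqref{eq:product} with $\vartheta=(\Phi''/a)^{1/2}$. Both the $L^2$ norm and $\int\Phi(\cdot)\,\rd\nu$ are lower semicontinuous under weak $L^1$ convergence, and $h^\tau_s\to h_s$ strongly. This proves (c) when $\Phi'\in\calA$. For general $\Phi$, approximate $\Phi''$ increasingly by nonnegative functions in $C_c((0,\infty))$, keeping $\Phi(0)$ and $\Phi'(0)$ fixed. Use dominated convergence on the left and monotone convergence on the right.
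\end{proof}

Here is the idea of the length bound. For each $\theta$, the largest mass that $h_t\nu$ puts on a set of $\nu$-measure $\theta$ decreases in time, and by at most $1$ in total. Integrating this decrease against the reciprocal of an isoperimetric profile controls $\|b_t\|_1$. The profile vanishes at the measures of unions of chambers, but its reciprocal is still integrable because $p>1$.

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Let $\Sigma\subset[0,1]$ be the finite set of $\nu$-measures of unions of chambers, including $0$ and $1$. Put
\[
I(\theta)=\frac{\dist(\theta,\Sigma)^{1/p}}{4C_S}\,,\qquad L_*=2\int_0^1\frac{\rd\theta}{I(\theta)}<\infty\,.
\]
By Lemma~\ref{lem:limit}(a), statement 1) follows from
\begin{equation}\label{eq:goal}
\int_0^\infty\|b_t\|_1\,\rd t\le L_*\,.
\end{equation}
For $\ell\in\bbR$ let $F_t(\ell)=\nu(h_t>\ell)$. Let $P_t$ be the image of the measure $a(h_t)^{-1/2}b_t\,\nu$ under $h_t$.

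\emph{Step 1: an upper bound from the dissipation.}
For $\eta>0$ let $k_\eta(x)=e^{-|x|/\eta}/(2\eta)$ and $\Phi_\eta(x)=x_++\frac\eta2e^{-|x|/\eta}$, so that $\Phi_\eta''=k_\eta$. Define
\[
S_t(\ell)=\int\Phi_\eta(h_t-\ell)\,\rd\nu\,,\quad m_t(\ell)=\int k_\eta(h_t-\ell)\,\rd\nu\,,\quad J_t(\ell)=\int k_\eta(h_t-\ell)\frac{b_t^2}{a(h_t)}\,\rd\nu\,.
\]
Then $S_t'=-F_t*k_\eta$ and $S_t''=m_t>0$. For $\theta\in(0,1)$, the minimum
\[
U_t(\theta)=\min_{\ell\in\bbR}\big(S_t(\ell)+\theta\ell\big)
\]
is attained at the unique point $\ell_t(\theta)$ where $F_t*k_\eta=\theta$. Since $S_t(\ell)\ge(1-\ell)_+$ and $S_t(0)\le1+\eta$, we have $0\le U_t\le1+\eta$. For $s\in\calT$ and $t>s$, Lemma~\ref{lem:limit}(c) gives
\[
U_s(\theta)-U_t(\theta)\ge S_s(\ell_s(\theta))-S_t(\ell_s(\theta))\ge\frac12\int_s^tJ_{t'}(\ell_s(\theta))\,\rd t'\,.
\]
By the same lemma, $t\mapsto J_t(\ell)$ is integrable for each $\ell$. Moreover $J_t(\ell')\ge e^{-|\ell-\ell'|/\eta}J_t(\ell)$. So if $s\in\calT$ is a Lebesgue point of $t\mapsto J_t(\ell)$ for all rational $\ell$, then
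\[
\liminf_{t\downarrow s}\frac{U_s(\theta)-U_t(\theta)}{t-s}\ge\frac12J_s(\ell_s(\theta))\,.
\]
Since $U_t(\theta)$ is nonincreasing on $\calT$, we conclude that $\int_0^\infty J_t(\ell_t(\theta))\,\rd t\le2(1+\eta)$ for every $\theta$. Integrate this against $\rd\theta/I(\theta)$ and substitute $\theta=(F_t*k_\eta)(\ell)$, whose Jacobian is $m_t(\ell)$. The Cauchy--Schwarz inequality gives $(P_t*k_\eta)^2\le J_tm_t$, and so
\[
\int_0^\infty\!\!\int_\bbR\frac{(P_t*k_\eta)^2}{I(F_t*k_\eta)}\,\rd\ell\,\rd t\le(1+\eta)L_*\,.
\]
Let $L(t)$ be the lower limit of the inner integral along $\eta=1/i\to0$. By Fatou's lemma, $\int_0^\infty L(t)\,\rd t\le L_*$.

Fix $t$ with $L(t)<\infty$. As $I$ is bounded, $P_t*k_\eta$ is bounded in $L^2(\bbR)$ along a subsequence. Therefore $P_t$ has a density in $L^2(\bbR)$, which we also call $P_t$. Then $P_t*k_\eta\to P_t$ and $F_t*k_\eta\to F_t$ almost everywhere. Apply Fatou's lemma with $I+\varepsilon$ in place of $I$, and let $\varepsilon\to0$. This gives
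\begin{equation}\label{eq:upper}
P_t=0\ \text{ a.e.\ on }\{I(F_t)=0\}\,,\qquad\int_{\{I(F_t)>0\}}\frac{P_t^2}{I(F_t)}\,\rd\ell\le L(t)\,.
\end{equation}

\emph{Step 2: a lower bound from isoperimetry.}
For rationals $0<\alpha<\beta$, fix $\Theta_{\alpha,\beta}\in\calA$ that equals $0$ on $[0,\alpha]$, equals $1$ on $[\beta,\infty)$, and satisfies $0\le\Theta_{\alpha,\beta}'\le2/(\beta-\alpha)$. For almost every $t$, we have $L(t)<\infty$ and Lemma~\ref{lem:limit}(b) holds for all these functions. Let $\ell>0$ be a Lebesgue point of $P_t/\sqrt a$ with $\nu(h_t=\ell)=0$. Letting $\alpha\uparrow\ell$ and $\beta\downarrow\ell$, we get
\[
\dist_{L^p}(\one_{\{h_t>\ell\}},\calK)\le2C_S\,P_t(\ell)/\sqrt{a(\ell)}\,.
\]
On the other hand, every Borel set $A\subset\calR$ satisfies
\[
\dist_{L^p}(\one_A,\calK)^p\ge2^{-p}\sum_k\min\{\nu(\calC_k\cap A),\nu(\calC_k\setminus A)\}\ge2^{-p}\dist(\nu(A),\Sigma)\,.
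\]
Hence $\sqrt a\,I(F_t)\le P_t$ almost everywhere on $(0,\infty)$. With~\eqref{eq:upper} this yields
\[
\|b_t\|_1=\int_0^\infty\sqrt a\,P_t\,\rd\ell\le\int_{\{I(F_t)>0\}}\frac{P_t^2}{I(F_t)}\,\rd\ell\le L(t)\,,
\]
which proves~\eqref{eq:goal}.

\emph{Step 3: the limit.}
By 1), the law $\rho(t)$ converges to some $\rho^\infty$ in $\wass_1$, and hence in $\wass_2$ since $\calD$ is compact. By uniform integrability, $\calG\#\rho^\infty=h_\infty\nu$ and $h_t\rightharpoonup h_\infty$ in $L^1(\nu)$. By~\eqref{eq:goal} there are times $t_j\to\infty$ in $\calT$ with $\|b_{t_j}\|_1\to0$ at which Lemma~\ref{lem:limit}(b) holds for every $\Theta_i$. Then \eqref{eq:trunc} gives $\dist_{L^1}(h_{t_j},\calK)\to0$. Since $\calK$ has finite dimension, $h_\infty\in\calK$ and $h_{t_j}\to h_\infty$ strongly.

Finally, let $\Phi(x)=\sqrt{1+x^2}$. Lemma~\ref{lem:limit}(c) with $s=t_j$ shows that $\limsup_{t\to\infty}\int\Phi(h_t)\,\rd\nu\le\int\Phi(h_\infty)\,\rd\nu$. So the integral of the nonnegative function $\Phi(h_t)-\Phi(h_\infty)-\Phi'(h_\infty)(h_t-h_\infty)$ tends to zero. By strict convexity $h_t\to h_\infty$ in measure, and uniform integrability upgrades this to $L^1(\nu)$.
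\end{proof}

\begin{remark}
The constants $c_k$ can be different. Take $\calG(u)=u^3-3u$ on $[-3,3]$. Let $h=c_1$ on $(-2,2)$ and $h=c_2$ elsewhere, with $c_1>c_2>0$. Let $\rho$ be the law with $\calG\#\rho=h\nu$ that places the mass over $(-2,2)$ on the branch $(-1,1)$. For a coupling $(u,u')$ of $\rho$ with a law $\rho'$ of finite energy, convexity gives
\[
E(\rho')-E(\rho)\ge\mathbb E\big[f'(h(\calG(u')))-f'(h(\calG(u)))\big]\ge-\big(f'(c_1)-f'(c_2)\big)\,\mathbb E|u-u'|^2\,,
\]
because the integrand is negative only if $|u|<1$ and $|u'|>2$. So $\rho$ is the only minimizer in~\eqref{eq:jko} for small $\tau$, and the flow from $\rho$ is constant.
\end{remark}

\subsection{Exponential convergence}
From now on $f(x)=x\log x$. We say that $\nu=q\,\rd y$ satisfies $\mathrm{LSI}(\lambda)$ if $q$ is positive and continuous on $\bbR^n$ and
\[
\Ent_\nu(g^2):=\int g^2\log\frac{g^2}{\|g\|_2^2}\,\rd\nu\le\frac2\lambda\int|\nabla g|^2\,\rd\nu\qquad\text{for all }g\in C_c^\infty(\bbR^n)\,.
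\]
By cutoff and mollification, this extends to bounded $g\in W^{1,2}_{\rm loc}$. It holds if $-\nabla^2\log q\succeq\lambda\mathsf I_n$, by the Bakry--\'Emery criterion, and it implies the Poincar\'e inequality~\cite{BGL}.

\begin{theorem}\label{thm:exp}
Assume one of the following.
\begin{itemize}
\item[(i)] Hypothesis \textup{(H)} holds and there is a single chamber.
\item[(ii)] $\calG\in C^1(\bbR^m;\bbR^n)$ satisfies~\eqref{eq:jac} everywhere, and $\nu$ satisfies $\mathrm{LSI}(\lambda)$.
\item[(iii)] $\calG:\bbR^m\to\bbR^n$ is analytic and onto, it satisfies~\eqref{eq:jac} outside a ball, its set of regular values is connected, and $\nu$ satisfies $\mathrm{LSI}(\lambda)$.
\end{itemize}
Then there is $\kappa>0$ such that every gradient flow with initial energy $E_0<\infty$ converges to a law $\rho^\infty$ with $\calG\#\rho^\infty=\nu$, and
\[
\KL(\calG\#\rho(t)\|\nu)\le e^{-2\kappa t}E_0\,,\qquad\wass_2(\rho(t),\rho^\infty)\le\sqrt{2E_0/\kappa}\;e^{-\kappa t}\,.
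\]
In case \textup{(ii)} one can take $\kappa=\lambda\sigma_0^2$.
\end{theorem}

Case (ii) contains the setting of \cite[Corollary~1]{LOWY}. It also contains that of \cite[Theorem~9]{LOWY}, once the column space is identified with a Euclidean space. Case (iii) applies, for example, to every nonconstant complex polynomial on $\mathbb C=\bbR^2$.

\begin{proof}
\emph{Step 1: a logarithmic Sobolev inequality.} We show that
\begin{equation}\label{eq:lsi}
\Ent_\nu(g^2)\le\frac2\kappa\|w\|_2^2\qquad\text{whenever $w$ is an upper gradient of $g$.}
\end{equation}
In case (ii), Lemma~\ref{lem:lift} shows that $\calG$ is onto and $d_H(y,z)\le|y-z|/\sigma_0$. So $x\mapsto\sigma_0x$ is a chart on every ball, $|\nabla g|\le w/\sigma_0$, and \eqref{eq:lsi} holds with $\kappa=\lambda\sigma_0^2$.

For the other cases we use Rothaus' lemma \cite[Lemma~5.1.4]{BGL}, which states that $\Ent_\nu(g^2)\le\Ent_\nu(\tilde g^2)+2\|\tilde g\|_2^2$ for $\tilde g=g-\int g\,\rd\nu$. Put $\mathcal N(g)=\int g^2\log(e+g^2)\,\rd\nu$. A bound on $\mathcal N(g-c)$ for some constant $c$ gives a bound on $\mathcal N(\tilde g)$, and hence on $\Ent_\nu(g^2)$. By homogeneity, it is enough to bound $\inf_c\mathcal N(g-c)$ uniformly when $\|w\|_2\le1$. In case (i) this follows from Lemma~\ref{lem:sob}.

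In case (iii), let \eqref{eq:jac} hold outside a closed ball $B$. Choose concentric open balls $B_1\Subset B_2$ in $\bbR^n$ with $\calG(B)\subset B_1$. Apply the construction of Proposition~\ref{prop:atlas} to the disjoint union of $\calG|_B$ and the identity map of $\overline{B_2}$. For the resulting maps $\chi$, the speed of the lifts is bounded by~\eqref{eq:liftbound} at points $u\in B$, and by $\sup\|D\chi\|/\sigma_0$ at points $u\notin B$. By Lemma~\ref{lem:lift}, the construction therefore gives charts for $\calG$ that cover $B_2$ up to a null set. By the same lemma, $d_H(y,z)\le C|y-z|$ near each regular value. The critical values form a compact null subset of $B_1$, and radial retraction shows that their complement in $B_2$ is connected. So all these charts lie in one linking class, and the proof of Lemma~\ref{lem:sob} gives a constant $c$ with $\|(g-c)\one_{B_2}\|_{2p}\le C$.

Take a smooth $\zeta$ with values in $[0,1]$ that vanishes near $\overline{B_1}$ and equals $1$ outside $B_2$. Then $\mathcal N((1-\zeta)(g-c))\le C$. Outside $\overline{B_1}$ we have $|\nabla g|\le w/\sigma_0$ as in case (ii), so $g_1=\zeta(g-c)$ satisfies $\|\nabla g_1\|_2\le C$. Since $g_1$ vanishes on $B_1$, the Poincar\'e inequality bounds $\|g_1\|_2$, and then $\mathrm{LSI}(\lambda)$ bounds $\mathcal N(g_1)$. Hence $\mathcal N(g-c)\le C$.

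\emph{Step 2: one step of the scheme.}
Let $\rho_\tau$ be a minimizer for one step of size $\tau$ from $\rho$, and put $d_\tau=\wass_2(\rho,\rho_\tau)$. Apply~\eqref{eq:lsi} and Lemma~\ref{lem:step} to functions $\Theta\in\calA$ that increase to $\sqrt x$ and satisfy $\Theta(0)=0$ and $0\le\Theta'\le1/(2\sqrt x)$. By Fatou's lemma and~\eqref{eq:b},
\begin{equation}\label{eq:pl}
2\kappa E(\rho_\tau)\le d_\tau^2/\tau^2\,.
\end{equation}
The rest is the known proximal point argument under a Polyak--\L ojasiewicz inequality; compare \cite{CCSW,DMP}. The minimal value $e(\tau)=E(\rho_\tau)+d_\tau^2/(2\tau)$ is at most $E(\rho)$ and is concave in $1/\tau$. It is thus locally Lipschitz, with $e'(\tau)=-d_\tau^2/(2\tau^2)$ almost everywhere. By~\eqref{eq:pl}, $\kappa e\le-(1+\kappa\tau)e'$, so $(1+\kappa\tau)e(\tau)\le E(\rho)$. The Cauchy--Schwarz inequality now gives
\[
\sqrt{E(\rho_\tau)}+\sqrt{\kappa/2}\;d_\tau\le\sqrt{(1+\kappa\tau)e(\tau)}\le\sqrt{E(\rho)}\,.
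\]
By~\eqref{eq:pl}, the left side is at least $(1+\kappa\tau)\sqrt{E(\rho_\tau)}$. Along the scheme we obtain
\[
E(\rho_k)\le(1+\kappa\tau)^{-2k}E_0\,,\qquad\wass_2(\rho_k,\rho_l)\le\sqrt{2E(\rho_k)/\kappa}\quad\text{for }l>k\,.
\]
Let $\tau\to0$. Lower semicontinuity of $E$ and $\wass_2$, together with completeness of $\calP_2(\calD)$, finishes the proof.
\end{proof}

For analytic maps on closed manifolds, the single-chamber condition cannot be weakened. It is also equivalent to a stability estimate for the solution set $S_\nu=\{\rho:\calG\#\rho=\nu\}$.

\begin{theorem}\label{thm:iff}
Assume \textup{(H)} with $r=n$. Let $\calD$ be a compact connected analytic submanifold of $\bbR^m$ without boundary, and let $\calG$ be analytic with set of critical values $Z$. The following are equivalent.
\begin{itemize}
\item[(a)] $\calR\setminus Z$ is connected.
\item[(b)] There is a single chamber.
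\item[(c)] There are $C,\kappa>0$ such that every gradient flow satisfies $E(\rho(t))\le Ce^{-2\kappa t}E(\rho(0))$.
\item[(d)] There is $C$ such that $\inf_{\rho^*\in S_\nu}\wass_2^2(\rho,\rho^*)\le C\,\KL(\calG\#\rho\|\nu)$ for all $\rho\in\calP(\calD)$.
\end{itemize}
\end{theorem}
\begin{proof}
Remark~\ref{rem:regular} and Theorem~\ref{thm:exp} give (a)$\Rightarrow$(b)$\Rightarrow$(c). Assume (c), and choose $T$ with $Ce^{-2\kappa T}\le1/4$. Running a flow from $\rho$ for time $T$ divides the energy by at least $4$. By~\eqref{eq:apriori}, it moves the law by at most $\sqrt{2TE(\rho)}$. Restarting repeatedly, we converge to a point of $S_\nu$ within distance $2\sqrt{2TE(\rho)}$ of $\rho$. This is (d). It remains to prove (d)$\Rightarrow$(a).

\emph{Step 1: linearization.}
We argue as Otto and Villani~\cite{OV} do for Talagrand's inequality. Let $g\in C^\infty(\bbR^n)$ have $\nu$-mean zero. Let $s(y)$ be a Borel choice of minimizer of $|\nabla(g\circ\calG)|$ on $\calG^{-1}(y)$, with the gradient taken along $\calD$. For small $\varepsilon$, the law $\rho_\varepsilon=s\#((1+\varepsilon g)\nu)$ has energy at most $\varepsilon^2\Var_\nu(g)$. By (d) and compactness of $S_\nu$, it has a coupling $(u,u^*)$ with an element of $S_\nu$ such that $\mathbb E|u-u^*|^2\le C\varepsilon^2\Var_\nu(g)$. Taylor's formula on $\calD$ gives
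\[
\varepsilon\Var_\nu(g)=\mathbb E\big[g(\calG(u))-g(\calG(u^*))\big]\le\varepsilon\sqrt{C\Var_\nu(g)}\;\|\nabla(g\circ\calG)\|_{L^2(\rho_\varepsilon)}+O(\varepsilon^2)\,.
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we find
\begin{equation}\label{eq:poincare}
\Var_\nu(g)\le C\int\min_{u\in\calG^{-1}(y)}|\nabla(g\circ\calG)(u)|^2\,\rd\nu(y)\qquad\text{for all }g\in C^\infty(\bbR^n)\,.
\end{equation}

\emph{Step 2: degeneracy on one side of $Z$.}
The set $Z$ is compact and definable, and $\dim Z\le n-1$ by Sard's theorem. Choose a closed definable set $Z'\subset Z$ with $\dim Z'\le n-2$ such that $W=Z\setminus Z'$ is an analytic hypersurface carrying an analytic section $c$ of $\calG$ with values in the critical set. If $n=1$, then $Z'$ is empty. Near a point of $W$ use tubular coordinates $y=(z,t)$, where $z\in W$ and $|t|=d_Z(y):=\dist(y,Z)$. Call the point \emph{good} if, for a suitable choice of the sign of $t$ and some $C$, every nearby $y$ with $t>0$ has a pre-image $u$ with
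\begin{equation}\label{eq:slow}
|\nabla(d_Z\circ\calG)(u)|^2\le C\,d_Z(y)\,.
\end{equation}

We claim that good points are dense in $W$. The image of $D\calG(c(z))$ contains $T_zW$, and it equals $T_zW$ because $c(z)$ is critical. So $\calD$ has local analytic coordinates $(z,x)$ in which $c(z)=(z,0)$ and $\calG(z,x)=(z,\psi(z,x))$, with $\psi(z,0)=0$ and $\nabla_x\psi(z,0)=0$. As $\calD$ is connected and $r=n$, the map $\calG$ has rank $n$ on a dense set, so $\psi\not\equiv0$. Write $\psi=P(z,x)+O(|x|^{k+1})$, where $P\not\equiv0$ is homogeneous of degree $k\ge2$ in $x$. Then $|\nabla\psi|\le C|x|^{k-1}$. Fix $e$ with $P(\cdot,e)\not\equiv0$. The points $z_1$ with $P(z_1,e)\ne0$ are dense in the coordinate patch. Near such a point, after possibly changing the sign of $t$, we have $\psi(z,se)\ge s^k/C$ for small $s\ge0$. Every small $t>0$ is therefore of the form $\psi(z,se)$ with $s^k\le Ct$. At that pre-image, $|\nabla\psi|^2\le Cs^{2k-2}\le C't$. This proves the claim.

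Being good is a definable condition, so the remaining points of $W$ form a set of dimension at most $n-2$. We add its closure to $Z'$.

\emph{Step 3: test functions.}
The set $\calR\setminus Z$ is open and closed in $\bbR^n\setminus Z$. Suppose that it is disconnected, and let $A$ be a component. Then $0<\nu(A)<1$, and $\one_A$ is locally constant on $\bbR^n\setminus Z$. The set $Z'$ is empty or has finite $\calH^{n-2}$-measure, so it has zero $W^{1,2}$-capacity. Given $\varepsilon>0$, there is thus a smooth $\zeta:\bbR^n\to[0,1]$ that vanishes near $Z'$ and satisfies $\|1-\zeta\|_2+\|\nabla\zeta\|_2\le\varepsilon$.

Cover $Z\cap\operatorname{supp}\zeta$ by finitely many tubular neighborhoods $O_i$ of good points, with normal coordinates $t_i$ as in Step~2. Write $\zeta=\zeta_0+\sum_i\zeta_i$, where $0\le\zeta_i\in C_c^\infty(O_i)$ and $\zeta_0\ge0$ vanishes near $Z$. Let $\alpha_i$ and $\beta_i$ be the values of $\one_A$ on the sides $\{t_i<0\}$ and $\{t_i>0\}$ of $O_i$. Since $1/t$ is not integrable at $0$, for each $\eta>0$ there is a smooth $\theta:\bbR\to[0,1]$ that vanishes near $(-\infty,0]$, equals $1$ on $[\eta,\infty)$, and satisfies $\int t\,\theta'(t)^2\,\rd t\le\eta$. The function
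\[
g=\zeta_0\one_A+\sum_i\zeta_ig_i\,,\qquad g_i=\alpha_i+(\beta_i-\alpha_i)\theta(t_i)\,,
\]
is smooth and equals $\zeta\one_A$ where $d_Z>\eta$. Off $Z$,
\[
\nabla g=\one_A\nabla\zeta+\sum_i(g_i-\one_A)\nabla\zeta_i+\sum_i\zeta_i(\beta_i-\alpha_i)\theta'(t_i)\nabla d_Z\,.
\]
The middle sum is bounded independently of $\eta$ and is supported in $\{d_Z\le\eta\}$. The last sum is nonzero only at points that have a pre-image satisfying~\eqref{eq:slow}. Choosing that pre-image in~\eqref{eq:poincare} gives
\[
\Var_\nu(g)\le C\varepsilon^2+C_\varepsilon\big(\nu(d_Z\le\eta)+\eta\big)\,,
\]
with $C$ independent of $\varepsilon$ and $\eta$. Letting $\eta\to0$ and then $\varepsilon\to0$ yields $\Var_\nu(\one_A)=0$, a contradiction.
\end{proof}

\begin{remark}
The height function of a round sphere satisfies \textup{(a)}, while the height function of an upright torus does not. Both violate~\eqref{eq:jac}, and by Theorem~\ref{thm:length} every flow converges for both. Only the first has a uniform exponential rate.
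\end{remark}

\end{document}
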